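\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\cD{{\mathcal{D}}}
\def\zero{{\mathbf{0}}}
\def\one{{\mathbf{1}}}

\begin{document}
\title{A Closed-Form Translation Restorer with Two Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A classifier can be protected against translations by moving each input
back to its standard position.
Wang, Yu and Gao proved that, on any finite aperiodic dataset of $(Q+1)$-bit images,
the translation can be read from an equivariant ReLU network of depth at most $2Q+4$.
Their proof extracts the bits of every pixel, sorts the binary images by norm,
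and compares them through a series of estimates.
In this paper, we give the network by one formula
and verify it with the inequality $1+u\le e^u$.
No binary decomposition, ordering of the data or induction is needed.
The network has two layers, uses one hidden channel per sample,
and works for real-valued data as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

Convolutional neural networks are built from layers that commute with translations,
yet their predictions can change when an image is moved by a few pixels~\cite{azulay}.
One remedy is the \emph{translation restorer} of Wang, Yu and Gao~\cite{wyg},
which is placed in front of an unchanged classifier.
It uses an equivariant network whose output peaks at the origin on every sample of a dataset.
When a sample is shifted, the peak moves with it and tells us which shift to undo.

The main theorem on restorers~\cite[Theorem~4.5]{wyg} states that such a network exists
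for every aperiodic dataset of $S$ images with $N$ pixels and entries in
$[2^{Q+1}]=\{0,\ldots,2^{Q+1}-1\}$.
Its depth is at most $2Q+4$ and its width is at most $\max(SN,(Q+1)N)$.
The original proof, which is the only one we know of, has two stages.
First, $2Q+2$ layers compute the binary digits of the input.
Second, two further layers handle binary data.
Their analysis uses an ordering of the samples, five facts about binary vectors,
a lemma with three cases, and a geometric series.

In this paper, we replace both stages with one observation.
Each tangent plane of the convex function $X\mapsto e^{\beta\|X\|^2}$, cut off at zero,
is a ReLU neuron.
It equals the function at the point of tangency,
and elsewhere it is smaller by at least a Gaussian factor.
We add up these neurons, one for each sample.
The sum is at least $e^{\beta\|X\|^2}$ at a sample $X$ and, for suitable $\beta$,
at most half of this value at every other translate of $X$,
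because translations preserve the norm.

In Section~\ref{sec:equi}, we recall the architecture, see Equation~\eqref{equ:layer}.
In Section~\ref{sec:restorer}, we write down the network, see Equation~\eqref{equ:F},
and prove that it works, see Theorem~\ref{thm:main}.
It has depth $2$ and width $SN$ regardless of $Q$,
so the theorem of~\cite{wyg} follows, see Corollary~\ref{cor:wyg}.
The proof uses no outside result.

\section{Related works}\label{sec:relate}

The closest work is the construction for binary data in~\cite[Lemma~4.4]{wyg}.
We keep its layout: each sample serves as the filter of one hidden channel,
and samples of larger norm receive larger weights.
There, the weight of a channel is determined by the rank of its sample,
and the bias by the preceding sample.
Our contribution is to take both from a tangent plane.
All channels then obey the same bound, whether or not the data are binary.

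The ingredients of this bound are classical.
Probabilistic neural networks~\cite{specht} use one exponential unit per sample
and obtain a Gaussian kernel from the exponential of an inner product.
Modern Hopfield networks~\cite{ramsauer} use exponentials
to make one stored pattern outweigh all the others.
Tangent planes of the paraboloid $\|X\|^2$ encode nearest neighbors
in computational geometry~\cite{edelsbrunner}.
Our network has only ReLU activations, and the Gaussian kernel appears only in its analysis.

Choosing a standard pose by optimizing a score over a group
is also the idea of learned canonicalization~\cite{kaba}.
In that language, we give an explicit score
whose optimizers on finitely many orbits are prescribed.
Recently, Dirksen, Finke and Geuchen~\cite{dirksen} gave a randomized construction
of invariant convolutional networks that memorize a dataset.
Their networks use threshold activations and global max pooling,
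and return class labels rather than translations.

\section{Equivariant neural networks}\label{sec:equi}

In this section, we recall the setting of~\cite[Section~3]{wyg}.

\subsection{Translations in tensor space}

Let $\Gamma=\Z/n_1\Z\times\cdots\times\Z/n_d\Z$ be a grid with $N=n_1\cdots n_d$ positions.
We index the components of $\R^N$ by $\Gamma$.
In~\cite{wyg} the same positions are numbered $0,\ldots,N-1$,
and the origin $\zero$ has number $0$.
An input with $P$ channels is an element of $\R^{P\times N}$.
We write $X\cdot Z$ and $\|X\|$ for the Euclidean inner product and norm,
taken over all channels and positions.

\begin{definition}[Translation]
For $M\in\Gamma$, the translation $T^M$ acts on every channel $p$ by
\[
T^M(X)[p,I]=X[p,I-M],\qquad I\in\Gamma.
\]
\end{definition}

Since $T^M$ permutes the entries, we have $\|T^M(X)\|=\|X\|$.

\subsection{The canonical architecture}

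A \emph{circular filter} is an $N\times N$ matrix
whose row $M$ is the translate by $T^M$ of its row $\zero$.
Let $\sigma(u)=\max(u,0)$ be the ReLU.
A layer sends an input with channels $X^1,\ldots,X^K$ to the channels
$\sigma(\sum_r W^{k,r}X^r+c_k\one)$,
where the $W^{k,r}$ are circular filters and the $c_k$ are scalars.
Collect the rows $\zero$ of $W^{k,1},\ldots,W^{k,K}$ in a \emph{kernel} $V_k\in\R^{K\times N}$.
The output of the layer in channel $k$ at position $M$ is then
\begin{equation}\label{equ:layer}
\sigma\bigl(T^M(V_k)\cdot X+c_k\bigr),
\end{equation}
and every choice of the kernels $V_k$ and biases $c_k$ is allowed.

A \emph{canonical network} is a composition of such layers.
This is the architecture of~\cite[Equations~(2) and~(3)]{wyg}.
Its \emph{depth} is the number of layers,
and its \emph{width} is $N$ times the largest number of output channels of a layer.
As $T^M(V)\cdot T^J(X)=T^{M-J}(V)\cdot X$,
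every canonical network $F$ is equivariant, that is, $F(T^J(X))=T^J(F(X))$.

\section{Translation restorer}\label{sec:restorer}

\subsection{Method}

Let $\cD=\{X_1,\ldots,X_S\}\subset\R^{P\times N}$ be a dataset with $S\ge1$ samples.

\begin{definition}[Strict estimator]\label{def:estimator}
A canonical network $F:\R^{P\times N}\to\R^N$ is a strict translation estimator for $\cD$ if
\[
F(X)[\zero]>F(X)[M]\qquad\text{for all }X\in\cD\text{ and }M\in\Gamma\setminus\{\zero\}.
\]
\end{definition}

For such a network and $X\in\cD$, the output $F(T^J(X))=T^J(F(X))$ has its only maximum at $J$.
Hence we can find $J$ and recover $X$ by applying $T^{-J}$.
The statement in~\cite{wyg} asks only that $F(X)[\zero]$ be a maximal component,
which a constant network would achieve.
The strict inequality is what restoration requires and what the argument in~\cite{wyg}
is designed to give, so we prove the strict form.

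For $\beta>0$ and $Z\in\R^{P\times N}$,
the positive part of the tangent plane of $e^{\beta\|X\|^2}$ at $Z$ is
\begin{equation}\label{equ:g}
g_Z(X)=e^{\beta\|Z\|^2}\,\sigma\bigl(1+2\beta\,Z\cdot(X-Z)\bigr).
\end{equation}
Our estimator is
\begin{equation}\label{equ:F}
F(X)[M]=\sum_{s=1}^S g_{T^M(X_s)}(X),\qquad M\in\Gamma.
\end{equation}

\subsection{Existence of the restorer}

We need the following condition on the dataset.

\begin{definition}[Spatially aperiodic dataset]\label{def:aperiodic}
The dataset $\cD$ is spatially aperiodic if $T^M(X')\neq X$
for all $X,X'\in\cD$ and all $M\in\Gamma\setminus\{\zero\}$.
\end{definition}

An \emph{aperiodic} dataset in the sense of~\cite[Definition~4.2]{wyg} satisfies this condition.
That definition also excludes the zero image and coincidences under shifts of the channels,
and we use neither restriction.

The proof rests on two short calculations.
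The first reads off the two layers from Equation~\eqref{equ:F},
see Appendix~\ref{app:network}.

\begin{lemma}\label{lem:network}
The map $F$ in Equation~\eqref{equ:F} is a canonical network of depth $2$ and width $SN$.
\end{lemma}

The second applies $1+u\le e^u$ to Equation~\eqref{equ:g}, see Appendix~\ref{app:tangent}.

\begin{lemma}\label{lem:tangent}
For all $X,Z\in\R^{P\times N}$, we have
$g_Z(X)\le e^{\beta\|X\|^2}\,e^{-\beta\|X-Z\|^2}$.
\end{lemma}

Now let $\cD$ be spatially aperiodic.
Since $\cD$ and $\Gamma$ are finite, there is a $\Delta>0$ such that
$\|X-T^M(X')\|\ge\Delta$ for all $X,X'\in\cD$ and $M\neq\zero$.
For integer data we can take $\Delta=1$.
Set
\[
\beta=\frac{\ln(2S)}{\Delta^2},
\]
and let $X\in\cD$.
At position $\zero$, all terms in Equation~\eqref{equ:F} are nonnegative
and one of them is $g_X(X)$, so
\[
F(X)[\zero]\ \ge\ g_X(X)\ =\ e^{\beta\|X\|^2}.
\]
At a position $M\neq\zero$, we bound each of the $S$ terms by Lemma~\ref{lem:tangent} and obtain
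\[
F(X)[M]\ \le\ S\,e^{\beta\|X\|^2}e^{-\beta\Delta^2}\ =\ \tfrac12\,e^{\beta\|X\|^2}.
\]
Together with Lemma~\ref{lem:network}, these two inequalities prove our result.

\begin{theorem}\label{thm:main}
Every spatially aperiodic dataset $\cD\subset\R^{P\times N}$ with $S$ samples
has a strict translation estimator with ReLU activations, depth $2$ and width $SN$.
\end{theorem}

As $2\le 2Q+4$ and $SN\le\max(SN,(Q+1)N)$, the theorem of Wang, Yu and Gao is a special case.

\begin{corollary}[{\cite[Theorem~4.5]{wyg}}]\label{cor:wyg}
For every aperiodic dataset $\{X_1,\ldots,X_S\}\subset[2^{Q+1}]^{P\times N}$,
some canonical ReLU network $F:\R^{P\times N}\to\R^N$
of depth at most $2Q+4$ and width at most $\max(SN,(Q+1)N)$ satisfies
\[
F(X_s)[\zero]=\max_{M\in\Gamma}F(X_s)[M],\qquad s=1,\ldots,S,
\]
and each maximum is attained only at $M=\zero$.
\end{corollary}

Neither the hypothesis nor the depth in Theorem~\ref{thm:main} can be improved in general.
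If $T^M(X')=X$ with $X,X'\in\cD$ and $M\ne\zero$,
then the output of a strict estimator on $X$
would have its only maximum both at $\zero$ and at $M$.
For the depth, take $P=1$, $N=2$ and the aperiodic dataset $\{(1,0),(1,2)\}$.
Since $\sigma$ is nondecreasing, a one-layer strict estimator with kernel $(v_0,v_1)$
would need $(v_0-v_1)(x_0-x_1)>0$ for both samples $(x_0,x_1)$, which is impossible.

\section{Conclusion}

This paper simplifies the existence proof for translation restorers.
A sum of rectified tangent planes gives the estimator in closed form,
and one elementary inequality shows that its peak is in the right place.
The same argument lowers the depth from $2Q+4$ to the optimal value $2$
and removes the assumption that the data are quantized.
Like the construction in~\cite{wyg}, ours is an existence proof rather than a practical design:
it stores the whole dataset in its filters and uses very large weights.
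For integer data our output weights are $(2S)^{\|X_s\|^2}$,
whereas the weights in~\cite{wyg} grow exponentially with $S$.

\appendix

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

\begin{proof}
The first layer has $S$ output channels,
with kernels $V_s=2\beta X_s$ and biases $c_s=1-2\beta\|X_s\|^2$.
Since $\|T^M(X_s)\|=\|X_s\|$, its output is
\[
H[s,M]=\sigma\bigl(1+2\beta\,T^M(X_s)\cdot X-2\beta\|X_s\|^2\bigr)
=e^{-\beta\|X_s\|^2}\,g_{T^M(X_s)}(X).
\]
The second layer has one output channel and zero bias.
Its filter on channel $s$ is $e^{\beta\|X_s\|^2}$ times the identity matrix, which is circular.
As $H\ge0$, its output at position $M$ is
\[
\sigma\Bigl(\sum_{s=1}^S e^{\beta\|X_s\|^2}H[s,M]\Bigr)=F(X)[M].\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:tangent}}\label{app:tangent}

\begin{proof}
We have $\sigma(1+u)\le e^u$ for all $u\in\R$, because $1+u\le e^u$ and $0<e^u$.
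Taking $u=2\beta\,Z\cdot(X-Z)$ gives
\[
g_Z(X)\le e^{\beta(2Z\cdot X-\|Z\|^2)}=e^{\beta\|X\|^2}\,e^{-\beta\|X-Z\|^2}.\qedhere
\]
\end{proof}

\end{document}
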